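# Linear Autoencoders with a Nested Loss: A Short Proof That Local Minima Are Ordered Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Oftadeh, Shen, Wang and Shell on linear autoencoders. Their loss adds up the reconstruction errors of the first $1,2,\dots,p$ hidden units. The theorem states that its local minima are all global and consist of the leading eigenvectors in order. Our proof has three steps. Pythagoras' theorem, applied from the last unit back to the first, shows that the units of a critical point are terms of a singular value decomposition. A rotation of two neighboring terms shows that at a local minimum the terms are sorted. Compactness gives the converse. No Hessian and no low-rank approximation theorem is needed. The same argument covers zero decoder columns, repeated eigenvalues and arbitrary positive weights.

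## 1 Introduction

Principal Component Analysis (PCA) describes data by the eigenvectors of their covariance matrix, listed by decreasing eigenvalue. A linear autoencoder (LAE) trained with the squared error finds the span of the leading eigenvectors (Bourlard & Kamp, 1988) and has no spurious local minima (Baldi & Hornik, 1989). It cannot single out the eigenvectors themselves, because a change of basis in the hidden layer leaves the error unchanged.

One remedy is to ask every initial segment of the hidden layer to reconstruct the data. Rippel et al. (2014) did this with random truncations, under the name nested dropout. Oftadeh et al. (2019; 2020) studied the sum of the errors over all initial segments and determined its local minima. Bao et al. (2020) identified this sum as a deterministic form of nested dropout and treated general weights.

The *global* minima of such losses are easy to find. A truncated singular value decomposition (SVD) minimizes all summands at once, so every global minimizer must do the same. Versions of this argument appear in Ryu et al. (2024), Zaccone et al. (2026), Talukder et al. (2026) and Schreiber et al. (2026). It does not reach *local* minima, since a local minimum of a sum need not be a critical point of any summand.

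For local minima, Oftadeh et al. (2019) write the gradient equations with Hadamard products. They solve them using the Schur product theorem, simultaneous diagonalization by congruence, and a matrix lemma whose inductive proof is left to the reader (their Lemma 2, item 7). They then expand the loss to second order and exclude three families of saddle points, the last through the cycle decomposition of a permutation.

We keep their plan of first finding the critical points and then finding descent directions, which goes back to Baldi & Hornik (1989). Both stages become short through one device: we treat the singular components of the final residual as additional hidden units. Each gradient equation then involves only the units that come later, with positive coefficients, and can be solved by inspection. The three families of saddles also merge into one. Whether an eigenvector is missing, wrong or misplaced, some unit is smaller than its successor.

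Two other ingredients are borrowed. Whitening the input is standard for linear networks (see, e.g., Trager et al., 2019). Rotations are a familiar way to leave a saddle: Bao et al. (2020) rotate two hidden units for a regularized LAE, and Lejay et al. (2026) use rotations in place of Hessians for the ordinary squared error. No result from any of these papers is assumed below.

## 2 The Loss Function and Review of the Result

Let $X,Y\in\mathbb R^{n\times m}$ hold the input and output samples as columns, and let $1\le p\le n$. For a decoder $A\in\mathbb R^{n\times p}$ and an encoder $B\in\mathbb R^{p\times n}$, the loss is

$$
L(A,B)=\sum_{i=1}^p\|Y-AI_{i;p}BX\|^2. \tag{1}
$$

Here $I_{i;p}$ is the $p\times p$ diagonal matrix with $i$ ones followed by zeros. The norm is the Frobenius norm for matrices and the Euclidean norm for vectors. A prime denotes transposition. Put $\Sigma_{xx}=XX'$, $\Sigma_{yy}=YY'$ and $\Sigma_{yx}=\Sigma_{xy}'=YX'$.

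**Assumption 1.** *The matrix $\Sigma_{xx}$ is invertible, and $\Sigma:=\Sigma_{yx}\Sigma_{xx}^{-1}\Sigma_{xy}$ has eigenvalues $\lambda_1>\dots>\lambda_n>0$.*

Let $u_1,\dots,u_n$ be corresponding unit eigenvectors, and let $U_{1:p}=[u_1,\dots,u_p]$. For an autoencoder, $Y=X$ and $\Sigma=\Sigma_{xx}$.

*Claim.* The result to be proved is Theorem 2 of Oftadeh et al. (2019), which is also Theorem 2 here.

---

The local minima of $L$ are exactly the pairs

$$
A=U_{1:p}D,\qquad B=D^{-1}U_{1:p}'\Sigma_{yx}\Sigma_{xx}^{-1}, \tag{2}
$$

with $D$ diagonal and invertible. Each is a global minimum, with value

$$
p\operatorname{Tr}(\Sigma_{yy})-\sum_{i=1}^p(p-i+1)\lambda_i. \tag{3}
$$

---

The original statement has further hypotheses, among them that the data are centered and that $A$ has no zero column. We do not need them.

## 3 Notation

Let $M=\Sigma_{yx}\Sigma_{xx}^{-1/2}$, so that $MM'=\Sigma$. For $j\le p$, let $a_j$ be the $j$th column of $A$ and let $b_j'$ be the $j$th row of $B\Sigma_{xx}^{1/2}$. This is an invertible linear change of variables, so we regard $L$ as a function of these vectors. Define the *terms* and the *residuals* by

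$$
Z_j=a_jb_j',\qquad R_i=M-Z_1-\dots-Z_i,\qquad R_0=M.
$$

Expanding both sides shows that $\|Y-WX\|^2=\operatorname{Tr}(\Sigma_{yy}-\Sigma)+\|M-W\Sigma_{xx}^{1/2}\|^2$ for every $W$. Therefore

$$
L=p\operatorname{Tr}(\Sigma_{yy}-\Sigma)+\sum_{i=1}^p\|R_i\|^2. \tag{4}
$$

At a given point $(A,B)$, we *continue the list of terms with an SVD of the last residual*. That is, we write

$$
R_p=Z_{p+1}+\dots+Z_N,\qquad Z_j=a_jb_j',\qquad N=p+\operatorname{rank}R_p,
$$

where $a_{p+1},\dots,a_N$ are pairwise orthogonal, $b_{p+1},\dots,b_N$ are pairwise orthogonal, and $\|Z_{p+1}\|\ge\dots\ge\|Z_N\|$. The added vectors are not variables of $L$. Extending the definition of $R_i$ to all $i\le N$, we have

$$
R_i=\sum_{j>i}Z_j\qquad(0\le i\le N). \tag{5}
$$

## 4 Main Theorems

The strategy is to show that at a local minimum the sum $M=Z_1+\dots+Z_N$ is the ordered SVD of $M$. Proposition 1 records the gradients, Theorem 1 gives orthogonality, and Lemma 1 gives the order. Theorem 2 follows from these. The corollary and the remarks are by-products that its proof does not use.

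**Proposition 1.** *For $k\le p$,*

$$
\nabla_{a_k}L=-2\sum_{j>k}c_{kj}\,Z_jb_k,\qquad
\nabla_{b_k}L=-2\sum_{j>k}c_{kj}\,Z_j'a_k, \tag{6}
$$

*where $c_{kj}=\min(j,p+1)-k>0$.*

*See Appendix A.1 for the proof.*

The next theorem says that these sums can all vanish only if they vanish term by term.

**Theorem 1.** *The pair $(A,B)$ is a critical point of $L$ if and only if*

$$
Z_jb_k=0\quad\text{and}\quad Z_j'a_k=0\qquad\text{for all }1\le k<j\le N. \tag{7}
$$

*In that case, under Assumption 1, the nonzero terms among $Z_1,\dots,Z_N$ are the matrices $u_1u_1'M,\dots,u_nu_n'M$ in some order, each occurring once.*

*See Appendix A.2 for the proof.*

*Remark 1.* By (5) and (7), a critical point satisfies $R_ib_k=0$ and $R_i'a_k=0$ whenever $k\le i$. It is therefore critical for every summand of (1). For the last summand, the ordinary squared error, this is part of Corollary 1 of Oftadeh et al. (2019).

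**Corollary 1.** *Let Assumption 1 hold and let $A$ have no zero column. Then $(A,B)$ is critical if and only if there are a set $J\subseteq\{1,\dots,p\}$, an injection $\pi:J\to\{1,\dots,n\}$ and nonzero scalars $d_k$ such that*

1. *for $k\in J$, $a_k=d_ku_{\pi(k)}$ and $b_k'=d_k^{-1}u_{\pi(k)}'M$;*
2. *for every other $k\le p$, $b_k=0$ and $a_k\in\operatorname{span}\{a_j:j\in J,\ j<k\}$.*

*See Appendix A.5 for the proof.*

*Remark 2.* This corollary corresponds to Theorem 1 of Oftadeh et al. (2019). For $J=\{1,\dots,p\}$ it is their formula for decoders of full rank. For decoders of lower rank it replaces their implicit matrix conditions by an explicit description.

**Lemma 1.** *A critical point with $\|Z_k\|<\|Z_{k+1}\|$ for some $k<N$ is not a local minimum.*

*See Appendix A.3 for the proof.*

**Theorem 2.** *Under Assumption 1, $(A,B)$ is a local minimum of $L$ if and only if it has the form (2). Every local minimum is global, and the minimum value is (3).*

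*See Appendix A.4 for the proof.*

*Remark 3.* The argument also covers relaxations of the kind discussed in Remark 6 of Oftadeh et al. (2019). Give the summands of (1) arbitrary positive weights, allow any $p$ and any input and output dimensions, and assume only that $\Sigma_{xx}$ is invertible. Call $(A,B)$ *ordered* if $Z_1,\dots,Z_p$ are the first $p$ terms of some SVD of $M$, listed by nonincreasing norm and padded with zeros if necessary. Then the local minima, the global minima and the ordered pairs coincide. At every other critical point the Hessian has a negative eigenvalue. See Appendix A.6.

## 5 Conclusion

Once the last residual is appended to the list of hidden units, the theorem of Oftadeh et al. rests on two properties of their loss. The gradient for a unit involves only the later terms, which forces orthogonality. A rotation of two neighboring units changes only one summand, which forces the order. Distinct eigenvalues serve only to make the resulting SVD unique.

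## Appendix

## A Proofs

Sections A.1–A.4 form the complete proof of Theorem 2.

### A.1 Proof of Proposition 1

In (4), the vectors $a_k,b_k$ enter only $R_k,\dots,R_p$. Hence $\nabla_{a_k}L=-2\sum_{i=k}^pR_ib_k$ and $\nabla_{b_k}L=-2\sum_{i=k}^pR_i'a_k$. Now substitute (5). The term $Z_j$ occurs once for each $i$ with $k\le i\le\min(j-1,p)$. $\square$

### A.2 Proof of Theorem 1

If (7) holds, the gradients (6) vanish.

Conversely, let $(A,B)$ be critical. We prove (7) by downward induction on $k$. For $k>p$ it holds because the added terms come from an SVD. Let $k\le p$. For $k<l<j$, the induction hypothesis gives

$$
Z_j'Z_l=(Z_j'a_l)b_l'=0,\qquad Z_jZ_l'=(Z_jb_l)a_l'=0.
$$

By the first identity the vectors $Z_jb_k$, $j>k$, are pairwise orthogonal. By the second, so are the vectors $Z_j'a_k$, $j>k$. Both sums in (6) are zero, so Pythagoras' theorem gives

$$
\sum_{j>k}c_{kj}^2\|Z_jb_k\|^2=0,\qquad \sum_{j>k}c_{kj}^2\|Z_j'a_k\|^2=0.
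$$

As $c_{kj}>0$, this is (7) for $k$.

For the last assertion, consider only the nonzero terms. By (7), their vectors $a_j$ are pairwise orthogonal, and so are their vectors $b_j$. Since $M=\sum_ja_jb_j'$ has rank $n$, there are exactly $n$ such terms. Each satisfies $M'a_j=\|a_j\|^2b_j$ and $Mb_j=\|b_j\|^2a_j$. Thus $a_j$ is an eigenvector of $\Sigma=MM'$, hence a multiple of some $u_i$, and

$$
Z_j=\frac{a_ja_j'M}{\|a_j\|^2}=u_iu_i'M.
$$

No index $i$ occurs twice, because the $a_j$ are orthogonal. $\square$

### A.3 Proof of Lemma 1

The added terms are sorted, so $k\le p$. Since $Z_{k+1}\ne0$, (7) gives $a_k\perp a_{k+1}$ and $b_k\perp b_{k+1}$.

The rescaling $(a_k,b_k)\mapsto(da_k,b_k/d)$ preserves $L$, the terms and (7), and it maps local minima to local minima. By hypothesis we can choose $d$ strictly between $\|b_k\|/\|b_{k+1}\|$ and $\|a_{k+1}\|/\|a_k\|$, where the latter is $\infty$ if $a_k=0$. We may therefore assume

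$$
\|a_k\|<\|a_{k+1}\|,\qquad \|b_k\|<\|b_{k+1}\|. \tag{8}
$$

With $c=\cos\theta$ and $s=\sin\theta$, set

$$
\begin{aligned}
a&=c\,a_k+s\,a_{k+1}, &\qquad \bar a&=-s\,a_k+c\,a_{k+1},\\
b&=c\,b_k+s\,b_{k+1}, &\qquad \bar b&=-s\,b_k+c\,b_{k+1}.
\end{aligned}
$$

Replace $(a_k,b_k)$ by $(a,b)$ and, if $k<p$, replace $(a_{k+1},b_{k+1})$ by $(\bar a,\bar b)$. This defines a smooth curve that passes through the given point at $\theta=0$.

Since $ab'+\bar a\bar b'=Z_k+Z_{k+1}$, the only residual in (4) that changes is $R_k$, which becomes $\bar a\bar b'+R_{k+1}$. By (5) and (7), $R_{k+1}\bar b=0$, so the cross term $2\bar a'R_{k+1}\bar b$ in its squared norm vanishes. Along the curve, $L$ therefore equals a constant plus

$$
\|\bar a\|^2\|\bar b\|^2=\big(s^2\|a_k\|^2+c^2\|a_{k+1}\|^2\big)\big(s^2\|b_k\|^2+c^2\|b_{k+1}\|^2\big). \tag{9}
$$

By (8), both factors are strictly smaller for $0<\theta<\pi$ than for $\theta=0$. So the point is not a local minimum. $\square$

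### A.4 Proof of Theorem 2

A nonzero matrix of rank one determines its two factors up to reciprocal scalars. Hence (2), which says that $a_j=d_ju_j$ and $b_j'=d_j^{-1}u_j'M$ for some $d_j\ne0$, is equivalent to

$$
Z_j=u_ju_j'M\qquad(1\le j\le p). \tag{10}
$$

**Necessity.** Let $(A,B)$ be a local minimum. By Theorem 1, its nonzero terms are the $n$ matrices $u_iu_i'M$, whose squared norms are $u_i'\Sigma u_i=\lambda_i$. By Lemma 1, the terms appear in order of nonincreasing norm. This gives (10).

**Sufficiency.** By (4), $L$ is a continuous function of $(Z_1,\dots,Z_p)$, which ranges over the closed set of $p$-tuples of matrices of rank at most one. The sublevel sets of this function are bounded, because $Z_i=R_{i-1}-R_i$ and $R_0=M$. So $L$ attains a global minimum. By necessity, a minimizer satisfies (10). All pairs satisfying (10) have the same loss, so all of them are global minima.

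**Value.** Under (10), $\|R_i\|^2=\operatorname{Tr}(\Sigma)-(\lambda_1+\dots+\lambda_i)$. Substituting in (4) gives (3). $\square$

### A.5 Proof of Corollary 1

At a critical point, Theorem 1 gives item 1 with $J=\{k\le p:b_k\ne0\}$. It remains to decide which pairs are critical among those that satisfy item 1 and have $b_k=0$ for the other $k\le p$.

For such a pair, $R_p=\sum_{i\notin\pi(J)}u_iu_i'M$. This is an SVD with distinct singular values, so its terms are unique. The nonzero $Z_j$ are thus the matrices $u_iu_i'M$, each once. All equations in (7) then hold automatically, except for $Z_j'a_k=0$ with $k\le p$ and $k\notin J$. These say that $a_k$ is orthogonal to every $u_i$ that occurs after position $k$. Equivalently, $a_k$ lies in the span of those that occur before it, which is item 2. $\square$

### A.6 Proof of Remark 3

With weights $w_i>0$, the loss is a constant plus $\sum_{i\le p}w_i\|R_i\|^2$. The coefficient $c_{kj}$ becomes $w_k+\dots+w_{\min(j-1,p)}>0$, and (9) is multiplied by $w_k$. The criterion (7), Lemma 1 and the existence of a global minimum keep their proofs, none of which used the shape or the spectrum of $M$.

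By (7), the nonzero terms of a critical point form an SVD of $M$. If the point is not ordered, then $\|Z_k\|<\|Z_{k+1}\|$ for some $k$, and Lemma 1 applies. Hence every local minimum is ordered. All ordered pairs have the same loss, since $\|R_i\|^2$ is then the sum of the squared singular values of $M$ beyond the $i$th. A global minimizer is among them, so all of them are global minimizers.

Finally, (8) shows that (9) has a negative second derivative at $\theta=0$. At a critical point, the second derivative of $L$ along a curve is the Hessian form evaluated on the tangent vector. The Hessian therefore has a negative eigenvalue at every critical point that is not ordered. $\square$
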